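\documentclass[10pt]{article}
\usepackage[margin=0.85in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[round,sort,semicolon]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{observation}[lemma]{Observation}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\set}[1]{\{#1\}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}
\title{Which Graphs Can Be Divided Fairly into Compact Bundles?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bundle of vertices in a graph is $(\alpha,\beta)$-compact if the subgraph it induces can be covered by $\alpha$ balls of radius $\beta$. Madathil introduced this constraint and studied the complexity of deciding whether a given instance has a fair compact allocation. We ask which graphs have one whatever the valuations are. For a fixed number $n$ of agents with monotone valuations, we prove that a class of graphs guarantees complete allocations that are envy-free up to one item, with bounded $\alpha$ and $\beta$, if and only if its members remain compact, with bounded parameters, whenever at most $n-1$ vertices are deleted.

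The same method gives a Gy\H{o}ri--Lov\'asz theorem with a bound on the radius. If a graph has diameter at most $b$ whenever at most $n-1$ vertices are deleted, then it can be partitioned into $n$ connected parts with prescribed roots and sizes so that, inside each part, every vertex is within distance $\binom{b+n-1}{n}$ of the root. For $b\ge 2n$, this is optimal up to a factor of $2^{\cO(n)}$. If the bound on the diameter survives $(n-1)b$ deletions, then distance $b$ suffices.
\end{abstract}

\section{Introduction}\label{sec:intro}
Two agents want to share the vertices of a large wheel, that is, a long cycle together with a hub adjacent to all of it. Both value every vertex equally, and each wants her vertices to lie close together. The graph looks ideal for the purpose: it has radius one, and it splits easily into two connected halves. But only one agent can have the hub. The other is left with half of the rim, and no small collection of small balls covers that. So a graph can be very compact and still have no fair division into compact bundles.

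Compact bundles were introduced by \citet{madathil} as an alternative to the connected bundles of \citet{bouveret}. His results are computational. The graph and the valuations are given, and the task is to decide whether a fair compact allocation exists. We consider the structural question behind this task: \emph{which graphs can be divided fairly into compact bundles, no matter what the valuations are?}

The wheel suggests an obstruction. If there are $n$ agents, then for any $n-1$ vertices, some agent receives none of them. So the graph must not owe its compactness to $n-1$ of its vertices. We prove that, up to the values of the parameters, this is the only obstruction.

\subsection{Our Contribution}
We characterise the graph classes that guarantee fair compact allocations, and we prove a version of the Gy\H{o}ri--Lov\'asz partition theorem in which the parts have bounded radius. Both results concern graphs whose compactness survives the deletion of a few vertices.

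\paragraph*{Robustly compact graphs: Definitions.} A graph is \emph{$(\alpha,\beta)$-compact} if it has a set of at most $\alpha$ vertices, called centres, such that every vertex is within distance $\beta$ of a centre. The empty graph qualifies. We call $G$ \emph{$k$-robustly $(a,b)$-compact} if $G-X$ is $(a,b)$-compact for every $X\subseteq V(G)$ with $|X|\le k$. The centres may depend on $X$. We say that $G$ has \emph{$k$-robust diameter at most $b$} if, for every such $X$, any two vertices of $G-X$ are at distance at most $b$ in $G-X$. This parameter is also known as the fault diameter.

\paragraph*{Robustly compact graphs: Examples.} A graph with no independent set of size $a+1$ is $k$-robustly $(a,1)$-compact for every $k$. A complete bipartite graph with more than $k$ vertices on each side has $k$-robust diameter at most $2$. Wheels are $(1,1)$-compact, but for any fixed $a$ and $b$, large wheels are not $1$-robustly $(a,b)$-compact.

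\subsubsection{Our Model}
There are $n\ge2$ agents, and the items are the $m\ge1$ vertices of a graph $G$. Agent $i$ has a \emph{monotone} valuation $v_i:2^{V(G)}\to\mathbb{R}_{\ge0}$, which means that $v_i(\emptyset)=0$ and $v_i(S)\le v_i(T)$ for $S\subseteq T$. A valuation is \emph{binary additive} if it has the form $S\mapsto|S\cap W|$ for some set $W$. An allocation $\pi$ gives the agents pairwise disjoint bundles $\pi(1),\ldots,\pi(n)$. It is \emph{complete} if every vertex is allocated.

\paragraph*{Compact and annotated allocations.} We use the terminology of \citet{madathil}. An allocation $\pi$ is $(\alpha,\beta)$-compact if every induced subgraph $G[\pi(i)]$ is. Thus distances are measured inside the bundles. Given distinct vertices $\hat z_1,\ldots,\hat z_n$, which we call \emph{anchors}, $\pi$ is \emph{$((\hat z_i);\beta)$-annotated} if, for every $i$, we have $\hat z_i\in\pi(i)$ and all of $\pi(i)$ lies within distance $\beta$ of $\hat z_i$ in $G[\pi(i)]$.

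\paragraph*{Fairness concept.} No graph guarantees a complete envy-free allocation, because all the value may sit on one vertex. We therefore use the standard relaxation \citep{lipton,budish}. An allocation $\pi$ is \emph{envy-free up to one item} (EF1) if, for all agents $i,j$ with $\pi(j)\neq\emptyset$, there is $z\in\pi(j)$ with $v_i(\pi(i))\ge v_i(\pi(j)\setminus\set z)$.

\subsubsection{Our Results}
Throughout, $a$ and $b$ are positive integers and valuations are monotone. None of the bounds on $\alpha$ and $\beta$ below depends on $m$.
\begin{enumerate}
\item \textbf{Characterisation.} If $G$ is $(n-1)$-robustly $(a,b)$-compact, then there is always a complete EF1 allocation that is $(2^naR,R)$-compact, where $R=\binom{b+n}{n}$ (Theorem~\ref{thm:main}). Conversely, if there is always a complete EF1 allocation that is $(\alpha,\beta)$-compact, then $G$ is $(n-1)$-robustly $(n(\alpha+1),2\beta)$-compact (Theorem~\ref{thm:necessary}). The converse uses only identical binary additive valuations.
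\item \textbf{One ball per agent.} Suppose that $m\ge n$ and that $G$ has $(n-1)$-robust diameter at most $b$. Let $\beta=\binom{b+n-1}{n}$. Then $G$ has a $((\hat z_i);\beta)$-annotated allocation for any anchors and any positive bundle sizes that sum to $m$. It also always has a $(1,\beta)$-compact EF1 allocation of all but at most $n-1$ items. If the $(n-1)b$-robust diameter is at most $b$, then both statements hold with $\beta=b$ (Theorem~\ref{thm:oneball}).
\item \textbf{Lower bounds.} For $b\ge2n$, annotated allocations with equal bundle sizes can require $\beta\ge\lfloor b/n\rfloor^n/n$ on graphs of $(n-1)$-robust diameter at most $b$ (Theorem~\ref{thm:radius}). So for fixed $n$, the best guarantee with prescribed anchors and sizes is $\Theta(b^n)$. In the first result, the number of balls must grow with $b$, even for two agents and unrestricted radius (Theorem~\ref{thm:balls}).
\end{enumerate}
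For fixed $n$, $a$ and $b$, the allocations can be found in polynomial time (Remark~\ref{rem:algorithm}).

\subsection{Related Work}
\citet{madathil} gives hardness results and parameterized algorithms for proportional, envy-free and maximin fair compact allocations. \citet{districting} study the packing of subgraphs of bounded radius or diameter, with the aim of maximising coverage. We know of no earlier characterisation of the graphs that guarantee fair compact allocations.

The corresponding question for connected bundles has received much attention. \citet{bilo} characterised the graphs that guarantee connected EF1 allocations for two agents, and \citet{igarashi} showed that a Hamiltonian path suffices for any number of agents. \citet{chenzwicker} studied obstructions given by cutsets, and our necessary condition is a distance version of these. \citet{bousquet} found an infinite family of graphs without Hamiltonian paths that have the guarantee for any number of agents with a common valuation. As the wheel shows, such guarantees do not bound the radius of the bundles.

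\citet{gyori} and \citet{lovasz} proved that every $n$-connected graph can be partitioned into $n$ connected parts with prescribed roots and sizes. See \citet{borndorfer} for weighted and approximate versions. Every $n$-connected graph has $(n-1)$-robust diameter at most $m$, so Theorem~\ref{thm:oneball} strengthens their theorem. Our proof does not use it. The closest results with length bounds that we know of are the short-path versions of Menger's theorem \citep{lnp,pybertuza}. Binomial bounds also appear in the work of Pyber and Tuza.

We borrow three ideas. The first is Lov\'asz's strategy of applying topology to a space of spanning forests in which only leaves move. Our main technical contribution is an explicit family of such forests with bounded depth. Second, we analyse its depth as a broadcast with changing faults, a problem studied for faulty edges by \citet{chlebus}. Third, we obtain EF1 through auxiliary ``virtual'' valuations, as do \citet{bilo} and \citet{igarashi}. Ours serve the same purpose as those of \citet{cookson}: a bundle is worth at least its virtual value to its owner and, once one item is removed, at most its virtual value to everybody.

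\section{Preliminaries}\label{sec:prelims}
\paragraph*{Sets and graphs.} We write $[k]=\set{1,\ldots,k}$ and $[k]_0=[k]\cup\set0$. Graphs are finite, simple and undirected. For a set $S$ of vertices of a graph $H$, $N_H(S)$ is the set of vertices with a neighbour in $S$.

\paragraph*{Covering the simplex.} Let $\Delta=\set{x\in\mathbb{R}^n_{\ge0}:\sum_jx_j=1}$. Our only topological tool is Gale's extension of the Knaster--Kuratowski--Mazurkiewicz lemma.

\begin{proposition}[\citealp{gale}]\label{prop:gale}
For $i,j\in[n]$, let $K_{ij}\subseteq\Delta$ be closed. Suppose that for every $i$ and every $x\in\Delta$ there is $j$ with $x_j>0$ and $x\in K_{ij}$. Then $\bigcap_iK_{i\rho(i)}\ne\emptyset$ for some permutation $\rho$ of $[n]$.
\end{proposition}

\paragraph*{Completing an allocation.} Rotating bundles along a cycle of envy preserves EF1, and so does giving an item to an agent whom nobody envies. This is the envy-cycle procedure, and it yields the following.

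\begin{proposition}[\citealp{lipton}]\label{prop:lipton}
For monotone valuations, any EF1 allocation can be turned into a complete EF1 allocation by adding the unallocated items to the bundles and permuting the bundles among the agents. This takes polynomial time, given value oracles.
\end{proposition}

\section{Preliminary Results and Observations}
We first prove the easy direction of the characterisation. We then prove two lemmas for use in Section~\ref{sec:main}.

\subsection{Robustness Is Necessary}
\begin{theorem}\label{thm:necessary}
Suppose that $G$ has a complete, EF1, $(\alpha,\beta)$-compact allocation whenever the $n$ agents have identical binary additive valuations. Then $G$ is $(n-1)$-robustly $(n(\alpha+1),2\beta)$-compact.
\end{theorem}
\begin{proof}
Let $|X|\le n-1$, and let $W$ be a maximal set of vertices of $G-X$ whose pairwise distances in $G-X$ exceed $2\beta$. By maximality, $G-X$ is $(|W|,2\beta)$-compact. Give every agent the valuation $S\mapsto|S\cap W|$, and take an allocation as in the statement. Some bundle avoids $X$. Each of the at most $\alpha$ balls that cover this bundle contains at most one vertex of $W$, so the bundle has value at most $\alpha$. By EF1, every other bundle has value at most $\alpha+1$. The allocation is complete, so $|W|<n(\alpha+1)$.
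\end{proof}

\subsection{From Fractional Bundles to EF1}
In the next lemma, $f_j(z,x)$ is the fraction of item $z$ that lies in the $j$th bundle when a parameter takes the value $x$.

\begin{lemma}\label{lem:round}
For $z\in V(G)$ and $j\in[n]$, let $f_j(z,\cdot):\Delta\to[0,1]$ be continuous. Suppose that $\sum_jf_j(z,x)\le1$ always, and that $f_j(z,x)=0$ whenever $x_j=0$. Then for any monotone valuations there are $x\in\Delta$, pairwise disjoint sets $S_1,\ldots,S_n$ with
\[
\set{z:f_j(z,x)=1}\subseteq S_j\subseteq\set{z:f_j(z,x)>1/2}\qquad(j\in[n]),
\]
and a permutation $\rho$ such that the allocation $i\mapsto S_{\rho(i)}$ is EF1.
\end{lemma}
\begin{proof}
Define
\[
\delta_j(S,x)=\sum_{z\in S}\bigl(1-f_j(z,x)\bigr),\qquad
\psi(\delta)=\min\bigl\{1,\max\set{0,m(1-2\delta)}\bigr\}.
\]
Thus $\psi(\delta)>0$ exactly when $\delta<1/2$, and $\psi(\delta)=1$ when $\delta\le(1-1/m)/2$. Agent $i$'s virtual value for the $j$th bundle is the continuous function
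\[
u_{ij}(x)=\max_{S\subseteq V(G)}\psi\bigl(\delta_j(S,x)\bigr)\,v_i(S).
\]
If $x_j=0$, then $\delta_j(S,x)\ge1$ for every non-empty $S$, so $u_{ij}(x)=0$. Hence the closed sets $K_{ij}=\set{x:u_{ij}(x)=\max_ku_{ik}(x)}$ satisfy the hypothesis of Proposition~\ref{prop:gale}. Fix $\rho$ and $x\in\bigcap_iK_{i\rho(i)}$.

For $j=\rho(i)$, take a set that attains the maximum in $u_{ij}(x)$, choosing the empty set if the maximum is zero. Add all $z$ with $f_j(z,x)=1$, which does not change $\delta_j$, and call the result $S_j$. Then $\delta_j(S_j,x)<1/2$ and $v_i(S_j)\ge u_{ij}(x)$. In particular, $f_j(z,x)>1/2$ for every $z\in S_j$, so the sets $S_j$ are pairwise disjoint.

Suppose that $S_k\ne\emptyset$, and let $z^*\in S_k$ make the largest contribution to $\delta_k(S_k,x)$. Then
\[
\delta_k(S_k\setminus\set{z^*},x)\le(1-1/m)\,\delta_k(S_k,x)\le(1-1/m)/2.
\]
Hence every agent $i$ has $v_i(S_k\setminus\set{z^*})\le u_{ik}(x)\le u_{i\rho(i)}(x)\le v_i(S_{\rho(i)})$.
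\end{proof}

\subsection{Spreading Past Blocked Vertices}\label{sec:spread}
We treat three settings together. Each specifies a graph $H$, a set $A=\set{\hat z_1,\ldots,\hat z_n}$ of anchors in $H$, and a number $R$ of rounds. We put $U=V(H)\setminus A$. Each setting also specifies a set $D(X)\subseteq U$ for every $X\subseteq V(H)$ with $|X|\le n-1$.
\begin{description}
\item[Setting I.] The graph $G$ is $(n-1)$-robustly $(a,b)$-compact, and $R=\binom{b+n}{n}$. We obtain $H$ from $G$ by adding the anchors as new isolated vertices. For each $Y\subseteq V(G)$ with $|Y|\le n-1$, fix a set $C_Y$ of at most $a$ centres for $G-Y$. Let $D(X)=\bigcup_{Y\subseteq X\cap V(G)}C_Y$, so that $|D(X)|\le2^{n-1}a$.
\item[Setting II.] The graph $H=G$ has more than $n$ vertices and $(n-1)$-robust diameter at most $b$, and $R=\binom{b+n-1}{n}$. The anchors are any $n$ distinct vertices, and $D(X)=\emptyset$.
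\item[Setting III.] This is Setting II, except that $G$ has $(n-1)b$-robust diameter at most $b$, and $R=b$.
\end{description}
In every setting, $X\subseteq X'$ implies $D(X)\subseteq D(X')$.

A \emph{run} is a sequence $A=Z_0\subseteq Z_1\subseteq\cdots\subseteq Z_R\subseteq V(H)$ for which there are sets $X_1,\ldots,X_R$ of at most $n-1$ vertices each, with
\begin{equation}\label{eq:run}
Z_s\supseteq N_H(Z_{s-1}\setminus X_s)\cup D(X_s)\qquad(s\in[R]).
\end{equation}
Informally, a message spreads from the anchors. In round $s$, the vertices of $X_s$ may fail to pass it on, and the vertices of $D(X_s)$ receive it for free.

\begin{lemma}\label{lem:spread}
In each of the three settings, every run has $Z_R=V(H)$.
\end{lemma}
\begin{proof}
Suppose that $z\notin Z_R$. For a set $Z\supseteq A$ with $z\notin Z$ and for $p\in Z$, let $d_Z(p)$ be the length of a shortest $z$--$p$ path that meets $Z$ only in $p$, or $\infty$ if there is none. The \emph{profile} $\lambda(Z)=(\lambda_1(Z),\ldots,\lambda_n(Z))$ lists the $n$ smallest of the numbers $\min\set{d_Z(p),b+1}$, $p\in Z$, in non-decreasing order and with multiplicity.

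Fix $s\in[R]$, and write $Z=Z_{s-1}$ and $Z'=Z_s$. Let $e\ge1$ be the distance from $z$ to $Z'\setminus Z$ in $H-Z$. We first prove two facts.
\begin{enumerate}[label=(\roman*)]
\item \emph{If $e<\lambda_n(Z)$, then $\lambda(Z')$ is lexicographically smaller than $\lambda(Z)$.}

For $p\in Z$ we have $d_{Z'}(p)\ge d_Z(p)$. Equality holds if $d_Z(p)\le e$, because the vertices preceding $p$ on a shortest such path are at distance less than $e$ from $z$ in $H-Z$. For $p\in Z'\setminus Z$ we have $d_{Z'}(p)\ge e$, with equality for at least one $p$. So each value below $e$ occurs equally often for $Z$ and $Z'$, while the value $e$ occurs more often for $Z'$. Since $e\le b$, and fewer than $n$ of the values for $Z$ are at most $e$, the profile decreases.
\item \emph{If $p\in Z\setminus X_s$ and $d_Z(p)$ is finite, then $e<d_Z(p)$. Consequently, $\lambda_n(Z)\le b$ implies $e<\lambda_n(Z)$.}

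By \eqref{eq:run}, the vertex preceding $p$ on a path that realises $d_Z(p)$ lies in $Z'\setminus Z$. For the consequence, note that one of the $n$ vertices that determine the profile is outside $X_s$.
\end{enumerate}

\emph{Setting I.} We claim that $e<\lambda_n(Z)$. By (ii), we may assume that $\lambda_n(Z)=b+1$. Let $Y=X_s\cap Z\cap V(G)$. In $G-Y$ there is a path of length at most $b$ from $z$ to $C_Y$, and $C_Y\subseteq D(X_s)\subseteq Z'$. If the path avoids $Z$, then $e\le b$. Otherwise its first vertex in $Z$ lies outside $X_s$, and (ii) gives $e<b$. This proves the claim. By (i), the $R+1$ profiles $\lambda(Z_0),\ldots,\lambda(Z_R)$ are distinct. But there are only $\binom{b+n}{n}=R$ non-decreasing $n$-tuples over $[b+1]$, a contradiction.

\emph{Setting II.} We claim that $\lambda_n(Z)\le b$ for every $Z\supseteq A$ with $z\notin Z$. Otherwise $Y=\set{p\in Z:d_Z(p)\le b}$ has at most $n-1$ elements, so $G-Y$ contains a path of length at most $b$ from $z$ to an anchor. The first vertex of this path in $Z$ belongs to $Y$, which is impossible. By (i) and (ii), the $R+1$ profiles are again distinct. But there are only $\binom{b+n-1}{n}=R$ non-decreasing $n$-tuples over $[b]$.

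\emph{Setting III.} Let $Y=\bigl(X_1\cup\bigcup_{s=2}^{b}(X_s\setminus A)\bigr)\setminus\set z$. This set has at most $(n-1)b$ elements and misses some anchor. Let $p_0,\ldots,p_k=z$ be a shortest path in $G-Y$ from $A\setminus Y$ to $z$. Then $k\le b$, and $p_0$ is the only anchor on the path. Hence $p_{s-1}\notin X_s$ for every $s\in[k]$. By \eqref{eq:run} and induction, $p_s\in Z_s$. So $z\in Z_R$, a contradiction.
\end{proof}

\section{Lower Bounds for Compact Fair Division}\label{sec:lower}
In this section, we show that the bundles cannot always be as compact as the graph. We begin with the radius.

\begin{theorem}\label{thm:radius}
For $n\ge2$ and $b\ge2n$, there are a graph of $(n-1)$-robust diameter at most $b$, whose order is divisible by $n$, and anchors $\hat z_1,\ldots,\hat z_n$ in it such that every complete $((\hat z_i);\beta)$-annotated allocation with equal bundle sizes has $\beta\ge\lfloor b/n\rfloor^n/n$.
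\end{theorem}
\begin{proof}
Let $q=\lfloor b/n\rfloor\ge2$. The vertices are closed intervals, and two vertices are adjacent if they intersect. For $i\in[n]$, \emph{level $i$} consists of the intervals $[(k-1)/q^i,k/q^i]$ with $k\in[q^i]$. Let $c$ be the total number of intervals on the $n$ levels. Add $(n-1)c+n$ copies of $[1,2]$, so that there are $n(c+1)$ vertices. The anchors are the $n$ intervals that contain $0$.

Let $|X|\le n-1$. Start with the intervals of level $1$. As long as one of the current intervals belongs to $X$, replace it with its $q$ subintervals on the next level. We never have to replace an interval of level $n$, since $X$ would then contain $n$ nested intervals. We end with at most $q+(n-1)(q-1)$ intervals outside $X$ that tile $[0,1]$. They form a path of length at most $n(q-1)$, and every other vertex has a neighbour on this path. So after $X$ is deleted, the diameter is at most $n(q-1)+2\le b$.

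Now consider an allocation as in the statement. Each bundle has $c+1$ vertices, so it contains a copy of $[1,2]$, and a path of length at most $\beta$ from its anchor to this copy. The intervals on each of these $n$ disjoint paths cover $[0,1]$. The midpoint of an interval of level $n$ lies in exactly $n$ intervals, so the paths use all $n$ of them. Thus the paths contain all $q^n$ intervals of level $n$. Each path contains at most $\beta$ of these, so $n\beta\ge q^n$.
\end{proof}

For the number of balls, we use the familiar fact that complete ternary trees cannot be bisected by removing few edges.

\begin{theorem}\label{thm:balls}
For every $b\ge1$, there are a $1$-robustly $(4,b)$-compact tree and identical binary additive valuations for two agents such that every complete, EF1, $(\alpha,\beta)$-compact allocation has $\alpha\ge(b+1)/2$, regardless of $\beta$.
\end{theorem}
\begin{proof}
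Take the complete ternary tree of depth $b$. Deleting at most one vertex leaves at most four components, each of radius at most $b$. Both agents value a bundle by the number of leaves in it. In a complete EF1 allocation, the value of the bundle that avoids the root is
\[
\frac{3^b-1}{2}=\sum_{h=0}^{b-1}3^h\qquad\text{or}\qquad\frac{3^b+1}{2}=3^b-\sum_{h=0}^{b-1}3^h.
\]
Both numbers have at least $b$ non-zero digits in their unique base-$3$ expansions with digits $-1,0,1$.

Suppose that $c$ edges join the two bundles. Adding or subtracting the number of leaves below each of these edges expresses the same value as a sum of $c$ terms of the form $\pm3^h$. Adding one such term to an integer increases the number of non-zero digits by at most one, because every digit that passes on a carry merely changes sign. Hence $c\ge b$. The two bundles therefore have at least $b+1$ components in total, and each component needs its own centre.
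\end{proof}

\section{Fair Division of Robustly Compact Graphs}\label{sec:main}
We now prove our existence results. One construction serves for all of them. The main theorem is the following.

\begin{theorem}\label{thm:main}
Let $G$ be $(n-1)$-robustly $(a,b)$-compact, and let $R=\binom{b+n}{n}$. For any $n$ monotone valuations, $G$ has a complete EF1 allocation that is $(2^naR,R)$-compact.
\end{theorem}

Together with Theorem~\ref{thm:necessary}, this gives the characterisation.

\begin{corollary}\label{cor:char}
For every $n\ge2$ and every class $\mathcal{G}$ of graphs, the following are equivalent.
\begin{enumerate}[label=(\alph*),nosep]
\item There are $\alpha,\beta$ such that every $G\in\mathcal{G}$ has a complete, EF1, $(\alpha,\beta)$-compact allocation for any $n$ monotone valuations.
\item The same holds for any $n$ identical binary additive valuations.
\item There are $a,b$ such that every $G\in\mathcal{G}$ is $(n-1)$-robustly $(a,b)$-compact.
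\end{enumerate}
\end{corollary}

When the robust diameter is bounded, we can work with a single ball per agent.

\begin{theorem}\label{thm:oneball}
Let $G$ have $m\ge n$ vertices. Suppose either that $G$ has $(n-1)$-robust diameter at most $b$ and $\beta=\binom{b+n-1}{n}$, or that $G$ has $(n-1)b$-robust diameter at most $b$ and $\beta=b$.
\begin{enumerate}[label=(\alph*),nosep]
\item For any distinct vertices $\hat z_1,\ldots,\hat z_n$ and any positive integers $m_1,\ldots,m_n$ with sum $m$, there is a $((\hat z_i);\beta)$-annotated allocation $\pi$ with $|\pi(i)|=m_i$ for every $i$.
\item For any $n$ monotone valuations, there is a $(1,\beta)$-compact EF1 allocation that leaves at most $n-1$ items unallocated, and there is a complete $(n,\beta)$-compact EF1 allocation.
\end{enumerate}
\end{theorem}

For $b\ge2n$, we have $\binom{b+n-1}{n}\le(5b/n)^n$ and $\lfloor b/n\rfloor\ge2b/(3n)$. So the binomial bound in part (a) is within a factor of $2^{\cO(n)}$ of the lower bound in Theorem~\ref{thm:radius}.

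\paragraph*{Outline of the proof.} We place a forest, rooted at the anchors, at every point of an $(n-1)$-dimensional grid. Each step in the grid affects at most one vertex, and that vertex has no children when it changes. We grow all the forests together, one layer per round. A vertex must not acquire a child close to a step at which it changes. We therefore refine the grid before each round, so that every point is close to at most one existing step in each direction. At each point, this blocks at most $n-1$ vertices, and Lemma~\ref{lem:spread} shows that $R$ rounds reach every vertex. Finally, we interpolate between the forests and apply Proposition~\ref{prop:gale}.

\paragraph*{Forests.} Fix one of the settings of Section~\ref{sec:spread}. A \emph{forest} consists of a set of \emph{active} vertices of $H$ and, for every active $z\in U$, an active \emph{parent}, which is a neighbour of $z$ or an anchor. Anchors have no parents. We require that following parents from any active vertex $z$ leads to an anchor $\hat z_j$. The number of moves needed is the \emph{depth} of $z$, and $j$ is its \emph{colour}. A vertex that is not adjacent to its parent is a \emph{seed}. The \emph{status} of a vertex records whether it is active and, if it is, its colour and its parent (if any).

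\paragraph*{Grids.} A \emph{grid} is a set $[L]_0^{\,n-1}$ with $L\ge2$, together with a \emph{label} $\ell_i(k)\in V(H)$ for every direction $i\in[n-1]$ and every \emph{step} $\set{k-1,k}$, $k\in[L]$. A \emph{face} is a product $\sigma=\sigma_1\times\cdots\times\sigma_{n-1}$ in which each factor is a singleton or a step. Let $\ell(\sigma)=\set{\ell_i(k):\sigma_i=\set{k-1,k}}$. Thus $|\ell(\sigma)|\le n-1$, and $\sigma\subseteq\sigma'$ implies $\ell(\sigma)\subseteq\ell(\sigma')$.

\paragraph*{Valid families.} A family of forests $F(y)$, one for each point $y$ of a grid, is \emph{valid} if it satisfies the following conditions.
\begin{enumerate}[label=(V\arabic*),nosep]
\item\label{v1} For every face $\sigma$, every vertex outside $\ell(\sigma)$ has the same status at all points of $\sigma$.
\item\label{v2} For every face $\sigma$, every vertex that is a parent at some point of $\sigma$ has the same status at all points of $\sigma$.
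\item\label{v3} For $i\in[n-1]$, we have $\ell_i(1)=\hat z_i$ and $\ell_i(L)=\hat z_n$, and $\hat z_i$ is inactive at $y$ if and only if $y_i=0$. The anchor $\hat z_n$ is inactive at $y$ if and only if some coordinate of $y$ equals $L$.
\end{enumerate}

\begin{lemma}\label{lem:family}
In each setting, there is a valid family with $L\le2(4m+1)^R$ such that, at every point, every vertex of $U$ is active and has depth at most $R$. Each forest has at most $2^{n-1}aR$ seeds in Setting I, and none in Settings II and III.
\end{lemma}

\subsection*{Implications of the construction}
We first derive the theorems from Lemma~\ref{lem:family}. Fix a family as in the lemma. We call a vertex \emph{settled} on a face $\sigma$ if it is active, with the same status, at all points of $\sigma$.

\begin{observation}\label{obs:settled}
On any face $\sigma$, at most $n-1$ vertices of $H$ are not settled. If $z$ has colour $j$ in $F(y)$ for some $y\in\sigma$, then all proper ancestors of $z$ in $F(y)$ are settled on $\sigma$ and have colour $j$.
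\end{observation}
\begin{proof}
Extend $\sigma$ to a face $\sigma'$ all of whose factors are steps. By \ref{v3}, an anchor that is inactive somewhere on $\sigma'$ belongs to $\ell(\sigma')$. The vertices of $U$ are always active. So by \ref{v1}, every vertex outside $\ell(\sigma')$ is settled. The second assertion follows from \ref{v2}.
\end{proof}

For $x\in\Delta$ and $i\in[n-1]$, let $t_i(x)=Lx_i/\max_{j\in[n]}x_j\in[0,L]$. Give each grid point $y$ the weight
\[
w_y(x)=\prod_{i=1}^{n-1}\max\set{0,\,1-|t_i(x)-y_i|}.
\]
These weights are continuous in $x$ and sum to $1$. They are positive exactly on the face $\sigma(x)=\prod_i\set{\lfloor t_i(x)\rfloor,\lceil t_i(x)\rceil}$. Let $f_j(z,x)$ be the total weight of the points at which $z$ is active with colour $j$. Then $\sum_jf_j(z,x)\le1$, with equality for $z\in U$. A vertex that is settled on $\sigma(x)$ with colour $j$ has $f_j(z,x)=1$.

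If $x_j=0$ for some $j<n$, then $t_j(x)=0$. If $x_n=0$, then $t_i(x)=L$ for some $i$. By \ref{v3}, $x_j=0$ therefore implies that $\hat z_j$ is inactive throughout $\sigma(x)$, and so $f_j(z,x)=0$ for every $z$. Hence these functions satisfy the hypotheses of Lemma~\ref{lem:round}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use Setting I, in which $U=V(G)$. Lemma~\ref{lem:round} gives a point $x$ and an EF1 allocation with bundles $S_1,\ldots,S_n$. Let $B_j$ be the set of vertices of $G$ that are settled on $\sigma(x)$ with colour $j$. Then $B_j\subseteq S_j$. Complete the allocation using Proposition~\ref{prop:lipton}. By Observation~\ref{obs:settled}, each final bundle consists of one set $B_j$ and at most $n-1$ other vertices.

Fix $y\in\sigma(x)$ and $z\in B_j$, and follow parents in $F(y)$ from $z$ to $\hat z_j$. Since the anchors are isolated, the last vertex before $\hat z_j$ is a seed. Up to this seed, we trace a path in $G$ of length less than $R$, and Observation~\ref{obs:settled} shows that it lies in $B_j$. So the seeds of $F(y)$ in $B_j$ serve as centres for $G[B_j]$ with radius $R$. Make each remaining vertex of the bundle a centre as well. This uses at most $2^{n-1}aR+n-1\le2^naR$ centres.
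\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oneball}]
If $m=n$, give each agent one vertex. Otherwise use Setting II or III, so that $R=\beta$, choosing the anchors arbitrarily in part (b). There are no seeds. So by Observation~\ref{obs:settled}, the following holds for every $x\in\Delta$.
\begin{quote}
$(*)$ If $f_j(z,x)>0$, then $G$ has a path of length at most $\beta$ from $z$ to $\hat z_j$ on which every vertex $p\ne z$ satisfies $f_j(p,x)=1$.
\end{quote}

(a) Let $g_j(x)=\sum_{z\in U}f_j(z,x)$. Then $\sum_jg_j(x)=m-n=\sum_j(m_j-1)$, and $g_j(x)=0$ when $x_j=0$. So for every $x$, there is $j$ with $x_j>0$ and $g_j(x)\ge m_j-1$. Apply Proposition~\ref{prop:gale} with $K_{ij}=\set{x:g_j(x)\ge m_j-1}$ for all $i$. We obtain a point $x$ with $g_j(x)\ge m_j-1$ for every $j$, and equality must hold throughout.

The non-negative matrix $(f_j(z,x))_{z\in U,\,j\in[n]}$ has row sums $1$ and column sums $m_j-1$. By the integrality of network flows, we can assign each $z\in U$ to an index $j$ with $f_j(z,x)>0$ so that exactly $m_j-1$ vertices are assigned to $j$. Let $\pi(j)$ consist of these vertices and $\hat z_j$. It contains every $p$ with $f_j(p,x)=1$. So by $(*)$, the allocation $\pi$ is $((\hat z_i);\beta)$-annotated.

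(b) Apply Lemma~\ref{lem:round} to all the vertices of $G$, anchors included. By $(*)$, each $S_j$ is either empty or $(1,\beta)$-compact with centre $\hat z_j$. Every settled vertex is allocated, so at most $n-1$ items remain. Adding them by Proposition~\ref{prop:lipton} costs each bundle at most $n-1$ further centres.
\end{proof}

\subsection*{Constructing the family}
It remains to prove Lemma~\ref{lem:family}. We start with $L=2$. Condition \ref{v3} determines the labels and the active anchors, and we make all of $U$ inactive. This family is valid: there are no parents, and an anchor changes its status only across a step that carries its label.

We now describe one round, which turns a valid family $F$ on $[L]_0^{\,n-1}$ into a family $F'$ on a finer grid. Fix an ordering of $V(H)$. Write $U=\set{z_1,\ldots,z_\mu}$, let $M=2\mu$, and put $z_{\mu+r}=z_r$ for $r\in[\mu]$.

\paragraph*{The finer grid.} In each direction, the new coordinates are the pairs
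\[
(0,M),\qquad(k,h)\ \text{ with }0<k<L\text{ and }-M\le h\le M,\qquad(L,-M).
\]
We order them lexicographically and identify them with $[L']_0$, where $L'=(L-1)(2M+1)+1\le(4m+1)L$. There are two kinds of steps in direction $i$.
\begin{itemize}[nosep]
\item The step from $(k-1,M)$ to $(k,-M)$ is \emph{inherited}. Its label is $\ell_i(k)$.
\item Every other step joins some $(k,h)$ to $(k,h+1)$. Its \emph{index} is $r=\max\set{|h|,|h+1|}\in[M]$, and its label is $z_r$.
\end{itemize}
For a new point $y$, let $\bar y$ be the old point obtained by dropping the second entry of each coordinate.

\paragraph*{Views.} For $r\in[M]$, the \emph{$r$th view} from a new point $y$ is the old face $\sigma^r(y)$ whose $i$th factor, for $y_i=(k,h)$, is
\[
\set{k,k+1}\ \text{ if }h\ge r,\qquad\set{k-1,k}\ \text{ if }h\le-r,\qquad\set{k}\ \text{ otherwise}.
\]
The views are nested: $\sigma^1(y)\supseteq\cdots\supseteq\sigma^M(y)\ni\bar y$. Crossing an inherited step changes no view, and moves $\bar y$ across the corresponding old step. Crossing a step of index $r$ leaves $\bar y$ unchanged, and changes only the $r$th view.

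A vertex $p$ is \emph{available} on a view $\sigma$ if $p\notin\ell(\sigma)$ and $p$ is active on $\sigma$. By \ref{v1}, its status is then the same throughout $\sigma$. Every anchor outside $\ell(\sigma^r(y))$ is available on $\sigma^r(y)$. Indeed, if $\hat z_i$ with $i<n$ is inactive at $\bar y$, then $y_i=(0,M)$, and so the $i$th factor of the view is $\set{0,1}$, which has label $\hat z_i$. The argument for $\hat z_n$ is the same, using the coordinate $(L,-M)$. As a face has at most $n-1$ labels, some anchor is available on every view.

\paragraph*{The new forests.} To obtain $F'(y)$, start from $F(\bar y)$. All anchors and all active vertices keep their status. For each $r\in[\mu]$ such that $z_r$ is inactive in $F(\bar y)$, apply the following rules. Availability always refers to the old family $F$.
\begin{enumerate}[label=(R\arabic*),nosep]
\item\label{r1} If $z_r$ has a neighbour that is available on $\sigma^{\mu+r}(y)$, then activate $z_r$, with the first such neighbour as its parent.
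\item\label{r2} Otherwise, if $z_r\in D(\ell(\sigma^r(y)))$, then activate $z_r$, with the first anchor available on $\sigma^r(y)$ as its parent.
\item Otherwise, leave $z_r$ inactive.
\end{enumerate}
Every new parent is active in $F(\bar y)$. So $F'(y)$ is a forest, and the maximum depth increases by at most one.

\begin{lemma}\label{lem:valid}
The family $F'$ is valid.
\end{lemma}
\begin{proof}
For \ref{v1}, it suffices to show that a vertex $z$ keeps its status across a single step whose label is not $z$. Across such a step, the status of $z$ in $F(\bar y)$ does not change, either because $\bar y$ does not change or by \ref{v1} for $F$. This settles the case of an anchor. If $z=z_r$ with $r\in[\mu]$, then the step is inherited or has an index other than $r$ and $\mu+r$. So $\sigma^r(y)$ and $\sigma^{\mu+r}(y)$ do not change either. These two views and the old status of $z$ determine its new status, including its colour.

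For \ref{v2}, let $\tau$ be a new face, let $y\in\tau$, and let $p$ be a parent in $F'(y)$. The set $\bar\tau=\set{\bar y':y'\in\tau}$ is an old face, whose steps correspond to the inherited steps of $\tau$. At either end of an inherited step, every view has the corresponding old step as a factor. Hence $\bar\tau\subseteq\sigma^r(y)$ for every $r$. Now $p$ is either a parent in $F(\bar y)$ or available on a view from $y$. By \ref{v2} for $F$ in the first case, and by \ref{v1} for $F$ in the second, $p$ is active with the same status throughout $\bar\tau$. Active vertices keep their status, so $p$ has this status throughout $\tau$.

Finally, \ref{v3} is preserved. The first and last steps in each direction are inherited, and the only new coordinates that project to $0$ and $L$ are the first and the last.
\end{proof}

\begin{lemma}\label{lem:progress}
Let $y$ be a new point. Let $Z$ and $Z'$ consist of $A$ and the active vertices of $F(\bar y)$ and $F'(y)$, respectively. Then $Z'\supseteq Z\cup N_H(Z\setminus X)\cup D(X)$ for $X=\ell(\sigma^\mu(y))$. Moreover, every seed of $F'(y)$ is a seed of $F(\bar y)$ or belongs to $D(\ell(\sigma^1(y)))$.
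\end{lemma}
\begin{proof}
Clearly $Z\subseteq Z'$. Let $z_r\notin Z$, where $r\in[\mu]$. Since the views are nested,
\[
\ell(\sigma^{\mu+r}(y))\subseteq X\subseteq\ell(\sigma^r(y))\subseteq\ell(\sigma^1(y)).
\]
By the first inclusion, every vertex of $Z\setminus X$ is available on $\sigma^{\mu+r}(y)$. So \ref{r1} activates $z_r$ if $z_r\in N_H(Z\setminus X)$. By the second inclusion and the monotonicity of $D$, one of \ref{r1} and \ref{r2} activates $z_r$ if $z_r\in D(X)$. Only \ref{r2} creates seeds, so the third inclusion gives the last assertion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:family}]
Perform $R$ rounds. The resulting family is valid by Lemma~\ref{lem:valid}. It has $L\le2(4m+1)^R$, and its forests have depth at most $R$. Fix a point of the final grid, and project it successively to the grids of all earlier rounds. Let $Z_s$ consist of $A$ and the vertices that are active at the corresponding point after round $s$. By Lemma~\ref{lem:progress}, $Z_0,\ldots,Z_R$ is a run. So $Z_R=V(H)$ by Lemma~\ref{lem:spread}, and all of $U$ is active. Lemma~\ref{lem:progress} also shows that each round adds at most $2^{n-1}a$ seeds in Setting I, and none in the other settings.
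\end{proof}

\begin{remark}\label{rem:algorithm}
For fixed $n$, $a$ and $b$, the allocations in Theorems~\ref{thm:main} and~\ref{thm:oneball} can be found in polynomial time, given value oracles. We find the sets $C_Y$ by exhaustive search and construct the whole family, which has polynomial size. For each face, we group the settled items by colour, try all ways of allocating or omitting the at most $n-1$ other items, and try all assignments of the bundles to the agents. The proofs show that one of these candidates has the required properties, after completion by Proposition~\ref{prop:lipton} where needed. Each candidate can be checked in polynomial time.
\end{remark}

\section{Discussion}
For a fixed number of agents, one condition on a class of graphs decides whether it guarantees complete EF1 allocations with boundedly compact bundles: its compactness must survive $n-1$ deletions. The bound on the radius is essential here. The trees of Theorem~\ref{thm:balls} have at most four components after any one deletion, and yet two agents may need arbitrarily many connected pieces. So the analogous characterisation for bundles with a bounded number of components is false.

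Several quantitative questions remain. We do not know whether the bounds in Theorem~\ref{thm:main} are close to optimal, since our lower bound on the radius uses prescribed anchors and one ball per agent. Does radius $\cO(b)$ suffice if $\alpha$ may be any function of $n$, $a$ and $b$? For fixed $n$, the optimal radius with prescribed anchors and sizes is $\Theta(b^n)$ when the diameter bound survives $n-1$ deletions, and at most $b$ when it survives $(n-1)b$. What happens in between? Finally, can the last $n-1$ items in Theorem~\ref{thm:oneball}(b) be allocated while keeping EF1, one ball per agent, and a radius bounded in terms of $n$ and $b$?

\begin{thebibliography}{99}
\bibitem[Bil\`o et~al.(2022)]{bilo}
V.~Bil\`o, I.~Caragiannis, M.~Flammini, A.~Igarashi, G.~Monaco, D.~Peters, C.~Vinci, and W.~S. Zwicker. Almost envy-free allocations with connected bundles. \emph{Games and Economic Behavior}, 131:197--221, 2022.

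\bibitem[Bornd\"orfer et~al.(2021)]{borndorfer}
R.~Bornd\"orfer, K.~Casel, D.~Issac, A.~Niklanovits, S.~Schwartz, and Z.~Zeif. Connected $k$-partition of $k$-connected graphs and $c$-claw-free graphs. arXiv:2107.04837, 2021.

\bibitem[Bousquet et~al.(2026)]{bousquet}
N.~Bousquet, F.~Connor, A.~Totschnig, and S.~Zeitoun. Fair division of graphs: Beyond traceability. arXiv:2608.29902, 2026.

\bibitem[Bouveret et~al.(2017)]{bouveret}
S.~Bouveret, K.~Cechl\'arov\'a, E.~Elkind, A.~Igarashi, and D.~Peters. Fair division of a graph. In \emph{Proceedings of IJCAI}, 2017.

\bibitem[Budish(2011)]{budish}
E.~Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy}, 119(6):1061--1103, 2011.

\bibitem[Chen et~al.(2026)]{districting}
H.-L. Chen, P.-Y. Chou, P.~Dharangutte, J.~Gao, S.-E. Huang, and F.-Y. Yu. Packing compact subgraphs with applications to districting. arXiv:2604.09522, 2026.

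\bibitem[Chen and Zwicker(2024)]{chenzwicker}
J.~Chen and W.~S. Zwicker. Cutsets and EF1 fair division of graphs. In \emph{Proceedings of AAMAS}, 2024.

\bibitem[Chlebus et~al.(1996)]{chlebus}
B.~S. Chlebus, K.~Diks, and A.~Pelc. Broadcasting in synchronous networks with dynamic faults. \emph{Networks}, 27:309--318, 1996.

\bibitem[Cookson et~al.(2026)]{cookson}
B.~Cookson, J.~de~Raaij, M.~Dupr\'e~la~Tour, and N.~Shah. Balanced fair division. arXiv:2612.29275, 2026.

\bibitem[Gale(1984)]{gale}
D.~Gale. Equilibrium in a discrete exchange economy with money. \emph{International Journal of Game Theory}, 13:61--64, 1984.

\bibitem[Gy\H{o}ri(1978)]{gyori}
E.~Gy\H{o}ri. On division of graphs to connected subgraphs. In \emph{Combinatorics (Proceedings of the Fifth Hungarian Colloquium, Keszthely, 1976)}, pages 485--494. North-Holland, 1978.

\bibitem[Igarashi(2023)]{igarashi}
A.~Igarashi. How to cut a discrete cake fairly. In \emph{Proceedings of AAAI}, 2023.

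\bibitem[Lipton et~al.(2004)]{lipton}
R.~J. Lipton, E.~Markakis, E.~Mossel, and A.~Saberi. On approximately fair allocations of indivisible goods. In \emph{Proceedings of EC}, pages 125--131, 2004.

\bibitem[Lov\'asz(1977)]{lovasz}
L.~Lov\'asz. A homology theory for spanning trees of a graph. \emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 30:241--251, 1977.

\bibitem[Lov\'asz et~al.(1978)]{lnp}
L.~Lov\'asz, V.~Neumann-Lara, and M.~Plummer. Mengerian theorems for paths of bounded length. \emph{Periodica Mathematica Hungarica}, 9:269--276, 1978.

\bibitem[Madathil(2023)]{madathil}
J.~Madathil. Fair division of a graph into compact bundles. arXiv:2305.06864, 2023.

\bibitem[Pyber and Tuza(1993)]{pybertuza}
L.~Pyber and Zs.~Tuza. Menger-type theorems with restrictions on path lengths. \emph{Discrete Mathematics}, 120:161--174, 1993.
\end{thebibliography}

\end{document}
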